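\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arcsec}{arcsec}

\title{Short Proofs for Rational Polyhedral Outer-Approximations\\ of the Second-Order Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kocuk proved that the polyhedral outer-approximation of the second-order cone due to Ben-Tal and Nemirovski can be made rational without increasing its size. In this paper, we derive this conclusion from the identity $u^2=w(u-w/4)+(2u-w)^2/4$. The construction is explicit and uses no rotations, Pythagorean triples or density argument. It also gives more: no accuracy is excluded, and all coefficients are integers of absolute value at most $8$, whatever the accuracy and the dimension. We then give an independent short proof of Kocuk's statement in its original form, in which the rotations are kept and their sines and cosines are rational. This proof chooses one angle and doubles it repeatedly.
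\end{abstract}

\section{Introduction}

Ben-Tal and Nemirovski \cite{BN} discovered that the second-order cone $L^N$ has very small polyhedral approximations once additional variables are allowed. For $\gamma\ge1$, let us write
\[
\gamma L^N:=\Big\{x\in\mathbb{R}^N:\ \sqrt{x_1^2+\dots+x_{N-1}^2}\le\gamma x_N\Big\},\qquad L^N:=1L^N,
\]
and call $P$ a \emph{$\gamma$-approximation} of $L^N$ if $L^N\subseteq P\subseteq\gamma L^N$. Given angles $\theta_1,\dots,\theta_\nu\in(0,\pi/2)$, their building block is the set $P^\nu(\theta)$ of all $x\in\mathbb{R}^3$ for which the following system has a solution $(\xi^j,\eta^j)_{j=0}^\nu$:
\begin{subequations}\label{eq:BN}
\begin{align}
\xi^0&\ge|x_1|,\qquad \eta^0\ge|x_2| \label{eq:BNa}\\
\xi^j&=\cos(\theta_j)\xi^{j-1}+\sin(\theta_j)\eta^{j-1} && j=1,\dots,\nu \label{eq:BNb}\\
\eta^j&\ge|-\sin(\theta_j)\xi^{j-1}+\cos(\theta_j)\eta^{j-1}| && j=1,\dots,\nu \label{eq:BNc}\\
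\xi^\nu&\le x_3,\qquad \eta^\nu\le\tan(\theta_\nu)\xi^\nu. \label{eq:BNd}
\end{align}
\end{subequations}
This system has $2\nu+2$ additional variables, $2\nu+6$ linear inequalities and $\nu$ equations. For $\delta>0$, it gives a $(1+\delta)$-approximation of $L^3$ when $\theta_j=\pi/2^{j+1}$ and $\nu$ equals
\begin{equation}\label{eq:nu}
\nu_\delta:=\left\lceil\log_2\frac{\pi}{2\arcsec(1+\delta)}\right\rceil\ge1.
\end{equation}

These angles produce irrational coefficients, whereas much of integer programming theory needs rational data. The main theorem of Kocuk \cite[Proposition 2 and Section 2.3]{Kocuk} is that a rational approximation of the same size exists. Precisely, if the logarithm in \eqref{eq:nu} is not an integer, then $P^{\nu_\delta}(\theta)$ is a $(1+\delta)$-approximation of $L^3$ for some angles with rational sines and cosines, and copies of this block approximate $L^N$. His proof, the only one known to us, has three steps. It extends the analysis of \eqref{eq:BN} to angles with $\theta_j\in[\theta_{j-1}/2,\kappa\theta_{j-1}/2]$, finds a Pythagorean triple in any prescribed range of angles, and then tunes $\kappa$ to $\delta$ and selects $\nu_\delta$ triples recursively. A separate and slightly larger construction in \cite[Section 3]{Kocuk} gives a $(1+\epsilon)$-approximation of $L^N$ with integer coefficients of magnitude $O(\epsilon^{-1}\log N)$.

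We give two short, self-contained proofs, neither of which depends on the other.
\begin{itemize}
\item In Section~\ref{sec:first}, we fold a parabola instead of a circle. The folds are then rational from the start, so there is nothing to select or to tune. We obtain an approximation of the same size as \eqref{eq:BN} for every $\delta>0$, with integer coefficients bounded by $8$.
\item In Section~\ref{sec:second}, we prove \cite[Proposition 2]{Kocuk} exactly as stated, that is, within system \eqref{eq:BN}. All the rotations are powers of a single rational rotation, which removes both $\kappa$ and the recursive selection.
\end{itemize}

The folding of the parabola is the sawtooth expansion of the square function used by Yarotsky \cite{Yarotsky}. It was turned into mixed-integer formulations by Beach, Hildebrand and Huchette \cite{BHH}, and into a linear relaxation of $z\ge x^2$ on $[0,1]$ by Beach et al.\ \cite[Definition 6]{BBBHH}. Our contribution is to run it at the variable scale $x_3+|x_2|$. One chain of folds then handles both coordinates of the cone, and this is what allows us to match the size of \eqref{eq:BN}. Dong and Luo \cite{DL} use the link between the parabola and the cone in the opposite direction, approximating the parabola by means of rotations. In Section~\ref{sec:second}, the geometric argument is that of \cite{BN}, and sequences of doubled angles were used for regular polygons by Kaibel and Pashkovich \cite[Proposition 4]{KP}.

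\section{First Outer-Approximation: A Construction without Angles}\label{sec:first}

We approximate $L^3$ in Section~\ref{sec:L3}, rewrite the result with small integers in Section~\ref{sec:coef}, and pass to $L^N$ in Section~\ref{sec:LN}.

\subsection{Folding a Parabola to Approximate $L^3$}\label{sec:L3}

With $w=x_3+|x_2|$, the inequality $x_1^2+x_2^2\le x_3^2$ reads $x_1^2\le w(2x_3-w)$. It therefore suffices to find a linear substitute $S$ for $x_1^2/w$. For an integer $\nu\ge1$, let $R^\nu$ be the set of all $x\in\mathbb{R}^3$ for which the following system has a solution $(w,u_0,\dots,u_\nu)$:
\begin{subequations}\label{eq:R}
\begin{align}
u_0&\ge|x_1|,\qquad w\ge x_3+|x_2| \label{eq:Ra}\\
u_j&\ge|2u_{j-1}-w|\qquad j=1,\dots,\nu \label{eq:Rb}\\
u_\nu&\le w \label{eq:Rc}\\
S&\le 2x_3-w, \label{eq:Rd}
\end{align}
\end{subequations}
where $S$ abbreviates the linear form $\sum_{j=0}^{\nu}4^{-j}(u_j-w/4)$. This is a rational system with $\nu+2$ additional variables, $2\nu+6$ linear inequalities and no equations, so it is no larger than \eqref{eq:BN}.

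\begin{proposition}\label{prop:main}
For every integer $\nu\ge1$, we have
\[
L^3\subseteq R^\nu\subseteq\sqrt{1+9/4^{\nu+1}}\;L^3.
\]
In particular, $R^{\nu_\delta}$ is a rational $(1+\delta)$-approximation of $L^3$ for every $\delta>0$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:Ra}--\eqref{eq:Rb} hold. We apply the identity
\[
u^2=w(u-w/4)+\tfrac14(2u-w)^2
\]
to $u_0,\dots,u_\nu$ in turn, using $x_1^2\le u_0^2$ and $(2u_{j-1}-w)^2\le u_j^2$. This gives
\begin{equation}\label{eq:key}
x_1^2\le wS+4^{-\nu-1}(2u_\nu-w)^2,
\end{equation}
with equality if \eqref{eq:Ra}--\eqref{eq:Rb} hold with equality.

For the first inclusion, note that $0\in R^\nu$, and let $x\in L^3\setminus\{0\}$. Define $w$ and the $u_j$ by equality in \eqref{eq:Ra}--\eqref{eq:Rb}. Then $w>0$ and $u_0\in[0,w]$. The map $u\mapsto|2u-w|$ sends $[0,w]$ into itself, so \eqref{eq:Rc} holds. Equality in \eqref{eq:key} gives $wS\le x_1^2\le x_3^2-x_2^2=w(2x_3-w)$, and dividing by $w$ yields \eqref{eq:Rd}.

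For the second inclusion, take any solution of \eqref{eq:R}. All the $u_j$ are nonnegative and $w\ge u_\nu$, so $|2u_\nu-w|\le w$ and $S\ge-\frac w4\sum_{j\ge0}4^{-j}=-\frac w3$. Hence \eqref{eq:Rd} gives $0\le w\le3x_3$. By \eqref{eq:key}, \eqref{eq:Rd} and $|x_2|\le w-x_3$,
\[
x_1^2+x_2^2\le w(2x_3-w)+\frac{w^2}{4^{\nu+1}}+(w-x_3)^2
=x_3^2+\frac{w^2}{4^{\nu+1}}\le\Big(1+\frac{9}{4^{\nu+1}}\Big)x_3^2.
\]

Finally, let $\nu=\nu_\delta$ and $\beta=\arcsec(1+\delta)$. By \eqref{eq:nu}, we have $3/2^{\nu+1}<\pi/2^{\nu+1}\le\beta\le\tan\beta$. Thus $\sqrt{1+9/4^{\nu+1}}\le\sec\beta=1+\delta$.
\end{proof}

\subsection{Bounding the Coefficients}\label{sec:coef}

The powers of $4$ in $S$ can be removed by Horner's rule.

\begin{proposition}\label{prop:coef}
The cone $R^\nu$ has a description with the same numbers of variables, inequalities and equations as \eqref{eq:BN}, in which every coefficient is an integer of absolute value at most $8$.
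\end{proposition}

\begin{proof}
Introduce $\nu$ variables $z_1,\dots,z_\nu$, put $z_{\nu+1}:=0$, and replace \eqref{eq:Rd} by
\[
4z_j=4u_j-w+z_{j+1}\quad(j=1,\dots,\nu),\qquad\quad 4u_0+3w+z_1\le8x_3.
\]
The $\nu$ equations determine the $z_j$ and give $4S=4u_0-w+z_1$. The new inequality is therefore equivalent to \eqref{eq:Rd}.
\end{proof}

\subsection{From $L^3$ to $L^N$}\label{sec:LN}

As in \cite{Kocuk}, higher dimensions are reached through the tower of variables of \cite{BN}. We include the argument for completeness. The counts below are those of \cite[Section 2.3]{Kocuk}.

\begin{proposition}\label{prop:LN}
Let $N\ge3$ and $\epsilon>0$, and put $K=\lceil\log_2(N-1)\rceil$ and $\delta=(1+\epsilon)^{1/K}-1$. Then $L^N$ has a $(1+\epsilon)$-approximation described by at most $(2\nu_\delta+3)(N-2)$ additional variables and $(3\nu_\delta+6)(N-2)$ linear constraints, whose coefficients are integers of absolute value at most $8$.
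\end{proposition}

\begin{proof}
Take a binary tree of height $K$ with $N-1$ leaves and $N-2$ internal nodes. Attach $x_1,\dots,x_{N-1}$ to the leaves, $x_N$ to the root, and a new variable to every other node. For each internal node $y$ with children $y',y''$, impose $(y',y'',y)\in R^{\nu_\delta}$, written as in Proposition~\ref{prop:coef}. This gives the stated size and coefficients.

If $x\in L^N$, we obtain a solution by setting each new node variable to the Euclidean norm of the leaves below it. Conversely, in any solution, each internal node satisfies $\|(y',y'')\|_2\le(1+\delta)y$. In particular, $x_N\ge0$. By induction on $h$, the leaves below a node $y$ of height $h$ have norm at most $(1+\delta)^h|y|$. At the root, this says that $x\in(1+\epsilon)L^N$.
\end{proof}

\section{Second Outer-Approximation: Rational Rotations from a Single Angle}\label{sec:second}

We now return to system \eqref{eq:BN}. Halving an angle may destroy the rationality of its sine and cosine, and \cite{Kocuk} corrects the angle at every step. Doubling always preserves rationality. We therefore choose only the \emph{last} angle and let it determine the others.

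\begin{proposition}[{\cite[Proposition 2]{Kocuk}}]\label{prop:angles}
Let $\delta>0$ be such that $\log_2\frac{\pi}{2\arcsec(1+\delta)}\notin\mathbb{Z}$, and let $\nu=\nu_\delta$. Then there are angles $\theta_1,\dots,\theta_\nu\in(0,\pi/2)$ with rational sines and cosines such that $L^3\subseteq P^\nu(\theta)\subseteq(1+\delta)L^3$.
\end{proposition}

\begin{proof}
By assumption, $\beta:=\arcsec(1+\delta)$ satisfies $\pi/2^{\nu+1}<\beta<\pi/2^\nu$. Choose a rational number $t$ with $\tan(\pi/2^{\nu+2})<t<\tan(\beta/2)$, and put
\[
\theta_\nu:=2\arctan t,\qquad\theta_j:=2^{\nu-j}\theta_\nu\quad(j=1,\dots,\nu-1).
\]
Then $\theta_\nu<\beta$ and $\pi/4<\theta_1<\pi/2$. The sines and cosines are rational because each $e^{i\theta_j}$ is a power of $e^{i\theta_\nu}=(1+it)/(1-it)$.

Write $\zeta_j=\xi^j+i\eta^j$. Constraints \eqref{eq:BNb}--\eqref{eq:BNc} state that
\[
\operatorname{Re}\zeta_j=\operatorname{Re}(e^{-i\theta_j}\zeta_{j-1}),\qquad
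\operatorname{Im}\zeta_j\ge|\operatorname{Im}(e^{-i\theta_j}\zeta_{j-1})|.
\]
Since $0\le\eta^\nu\le\tan(\theta_\nu)\xi^\nu$ and $\xi^\nu\le x_3$, every solution of \eqref{eq:BN} satisfies
\[
\|(x_1,x_2)\|_2\le|\zeta_0|\le\dots\le|\zeta_\nu|\le\sec(\theta_\nu)x_3\le(1+\delta)x_3.
\]

Conversely, let $x\in L^3$ and define the $\zeta_j$ by equality in \eqref{eq:BNa}--\eqref{eq:BNc}. Then $\zeta_0=re^{i\varphi_0}$ with $0\le r\le x_3$ and $0\le\varphi_0\le\pi/2<2\theta_1$. Step $j$ keeps the modulus and sends an argument $\varphi\in[0,2\theta_j]$ to $|\varphi-\theta_j|\in[0,\theta_j]$. As $\theta_j=2\theta_{j+1}$ for $j<\nu$, induction gives $\zeta_\nu=re^{i\varphi_\nu}$ with $\varphi_\nu\in[0,\theta_\nu]$, which implies \eqref{eq:BNd}.
\end{proof}

This block can replace $R^{\nu_\delta}$ in the tower of Section~\ref{sec:LN}. The result is a rational approximation of $L^N$ of the form given in \cite[Section 2.3]{Kocuk}, with the same size and accuracy.

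\section{Discussion}

Repeated doubling produces large denominators, so Proposition~\ref{prop:angles} should be read as an existence statement. When the magnitude of the coefficients matters, the construction of Section~\ref{sec:first} is the one to use. It has the size of the first construction in \cite{Kocuk}, it is explicit like the second, and it replaces the coefficient bound $O(\epsilon^{-1}\log N)$ by a constant. It also shows that the limit on accuracy for bounded coefficients in \cite[Section 4]{Kocuk} is a property of system \eqref{eq:BN} with Pythagorean data, and does not extend to general formulations.

Small coefficients do not by themselves imply small subdeterminants or good numerical behavior, and we claim neither. A computational comparison of \eqref{eq:R} with \eqref{eq:BN} remains to be carried out.

\end{document}
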